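\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[STFT Phase Retrieval with One Trigonometric Window]{STFT Phase Retrieval of Nonseparable Signals with One Trigonometric Window on Fine Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

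\begin{abstract}
Chen, Lu, Sun and Zhao showed that two compactly supported windows determine a nonseparable signal from lattice samples of its spectrograms, while the rectangular window alone does not. We prove that among truncated trigonometric polynomials, only the modulated rectangular windows fail on all lattices and for all gap lengths. For the Hann, Hamming, Blackman and sine windows on $[-B,B]$ and any $L<2B$, a single spectrogram determines every $L$-nonseparable $f\in L^p(\R)$, $1\le p<\infty$, up to a global phase, provided that the frequency step is at most $1/(4B)$ and the time step is small enough. The bound on the time step is explicit and independent of the signal, although very small, and the window positions may be irregular. We also treat decaying sequences without long runs of zeros, and we show that an ambiguous function of finite duration without long gaps must solve a convolution equation with a short kernel. The proof separates the contributions of the two window edges by linear algebra over the convolution ring.
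\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a signal when only the moduli of its linear measurements are known. In audio processing and in ptychography, these measurements are samples of the short-time Fourier transform (STFT)
\[
\mathcal V_\phi f(t,\omega)=\int_\R f(x)\overline{\phi(x-t)}e^{-2\pi i\omega x}\,dx .
\]
In audio processing one normally uses a single compactly supported window $\phi$, very often a truncated cosine sum such as the Hann, Hamming or Blackman window \cite{Harris}, and one records $|\mathcal V_\phi f|$ on a lattice. The basic question is whether these data determine $f$ up to a constant $\lambda\in\mathbb T:=\{z\in\mathbb C:|z|=1\}$.

For discrete signals, Nawab, Quatieri and Lim \cite{NQL} proved uniqueness when an initial segment of the signal is known. Eldar, Sidorenko, Mixon, Barel and Cohen \cite{ESMBC} recovered all nonvanishing signals when an admissible window advances by one sample at a time. Jaganathan, Eldar and Hassibi \cite{JEH} allowed larger steps, but for almost all signals only.

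For signals on the line, Bartusel \cite{Bartusel} proved uniqueness for connected signals and a large class of windows when the whole spectrogram is known. Grohs and Liehr \cite{GL1} showed that no window and no lattice give uniqueness on all of $L^2(\R)$. One can get around this obstruction by combining a Gaussian window with a prescribed compact support for the signal \cite{GL2}, by using four windows built from Hermite functions \cite{GLR,SZ}, or by sampling with a polynomial-Gaussian window on a suitable uniformly discrete set \cite{DGLT}. None of these sampling theorems covers the windows listed above.

A window supported in $[-B,B]$ cannot compare phases across a gap of length $2B$, so the natural signals for such windows are the nonseparable ones. Chen, Lu, Sun and Zhao \cite{CLSZ1} proved that two suitable windows determine them from lattice samples. In \cite{CLSZ2} they developed reconstruction algorithms and asked whether one compactly supported window could suffice, possibly after adding irrationally shifted time grids. They answered this negatively for the rectangular window: on any finite union of translates of a time grid, and for any $L>0$, there are ambiguous $L$-nonseparable signals \cite[Theorem 2.6]{CLSZ2}.

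In this paper, we show that the answer is positive for the classical tapered windows, and that no shifted grids are needed. Let $\phi$ be a trigonometric polynomial with at least two terms, truncated to $[-B,B)$. Assume that the frequency step is at most $1/(4B)$ and that consecutive window positions are sufficiently close.
\begin{itemize}
\item If two frequencies of $\phi$ differ by at most $1/(2B)$, as they do for the Hann, Hamming, Blackman and sine windows, then every $L$-nonseparable $f\in L^p(\R)$, $1\le p<\infty$, is determined. Here $L<2B$ is arbitrary, and the required time step depends only on $\phi$ and $L$ (Theorem~\ref{thm:A}).
\item Without the condition on the frequencies, the same holds for a small $L$ depending on $\phi$, and also for measures vanishing at infinity (Theorem~\ref{thm:B}). Hence the modulated rectangular windows are the only trigonometric windows with the defect found in \cite{CLSZ2} (Corollary~\ref{cor:dich}). We also obtain uniqueness for all decaying sequences without long runs of zeros, at a hop proportional to the window length (Corollary~\ref{cor:dig}).
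\item Under the condition on the frequencies, an ambiguous function without long gaps, of finite or infinite duration, solves a convolution equation with a short kernel away from the two ends of its support (Theorem~\ref{thm:C}). The pairs of Grohs and Liehr in Example~\ref{ex:GL} are of this kind.
\end{itemize}
These are uniqueness theorems, and we do not prove stability. Our bound on the time step is very small, of order $10^{-42}B$ for the Hann window, so the overlaps of $50\%$ or $75\%$ used in practice are not covered.

The translates of a trigonometric polynomial span a finite-dimensional space, but truncation destroys this structure, because each new position uncovers a new piece of the signal. We use a finite difference in $t$ to remove the interaction of the interior of the window with itself. What remains is a linear convolution equation whose kernels are the unknown pieces at the two edges. When the window moves, the kernels of the two edges move in opposite directions. A rank argument over the convolution ring turns this observation into a separate relation for each edge, and Titchmarsh's theorem then gives uniqueness.

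\section{Preliminaries and Single-Window Uniqueness Theorems}

We first collect some facts on convolutions and then state the results.

\subsection{Basic results}
By a \emph{signal} we mean a complex Radon measure on $\R$. This includes locally integrable functions, and sequences viewed as sums of point masses. We write $f\sim g$ if $g=\lambda f$ for some $\lambda\in\mathbb T$. Set
\[
\tilde f(x)=\overline{f(-x)},\qquad M_\gamma f(x)=e^{2\pi i\gamma x}f(x).
\]
Let $\cM$ be the convolution algebra of compactly supported measures, and let $\cM_r$ consist of those supported in $[-r,r]$. For $\mu\in\cM$ we have $M_\gamma(\mu*f)=M_\gamma\mu*M_\gamma f$, and $\hat\mu(\xi)=\int e^{-2\pi i\xi x}d\mu(x)$ is entire. If $\mu$ is concentrated on a half-open interval of length $1/\gamma$ and $\hat\mu$ vanishes on a coset of $\gamma\Z$, then $\mu=0$ by the uniqueness of Fourier series.

For $0\ne\mu\in\cM$, let $\sigma_-(\mu)$ and $\sigma_+(\mu)$ be the smallest and the largest point of $\supp\mu$. Put $\diam\mu=\sigma_+(\mu)-\sigma_-(\mu)$ and $\diam 0=0$.

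\begin{proposition}[{Titchmarsh; see \cite[Theorem 4.3.3]{Hormander}}]\label{prop:T}
If $\mu,\nu\in\cM$ are nonzero, then $\mu*\nu\ne0$ and $\sigma_\pm(\mu*\nu)=\sigma_\pm(\mu)+\sigma_\pm(\nu)$.
\end{proposition}

In particular, $\cM$ is an integral domain. Part (c) of the next lemma is the classical unique continuation property of mean-periodic functions \cite{Kahane}.

\begin{lemma}\label{lem:T}
Let $0\ne\kappa\in\cM_r$ and $u,v\in\cM$.
\begin{enumerate}
\item[(a)] If $\supp(\kappa*u)\subset[x_1,x_2]$, then $\supp u\subset[x_1-r,x_2+r]$.
\item[(b)] If $|\hat u|=|\hat v|$ on $\R$, then $\diam u=\diam v$. If moreover $u\ne v$, then $u,v\ne0$ and
\[
\sigma_-(u)+\sigma_+(v)=\sigma_-(u-v)+\sigma_+(u-v).
\]
\item[(c)] Let $w$ be a signal with $\kappa*w=0$ on $(x_1,x_2)$. If $w$ vanishes on an open interval of length greater than $2r$ whose midpoint $y$ lies in $(x_1,x_2)$, then $w=0$ on $(x_1+r,x_2-r)$.
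\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. In (b) we have $u*\tilde u=v*\tilde v$, which gives the first assertion. With $w=u-v$ this identity reads $w*\tilde u=-v*\tilde w$, and comparing $\sigma_+$ gives the second.

For (c), let $w_+=w\chi_{[y,x_2+r]}$. Then $\kappa*w_+$ vanishes on a neighborhood of $(-\infty,y]$ and equals $\kappa*w=0$ on $(y,x_2)$. By Proposition~\ref{prop:T}, $w_+=0$ on $(-\infty,x_2-r)$. The argument to the left of $y$ is symmetric.
\end{proof}

The following periodicity argument goes back to McDonald \cite{McDonald}. Versions of it appear in \cite{AW,LLW,CLSZ1}.

\begin{lemma}\label{lem:per}
Let $\gamma>0$ and $\mu,\nu\in\cM$ with $\mu\neq0$. Suppose that
\[
\hat\mu(\xi)\overline{\hat\mu(\xi-\gamma)}=\hat\nu(\xi)\overline{\hat\nu(\xi-\gamma)},\qquad \xi\in\R,
\]
and that $\mu,\nu$ are concentrated on a common half-open interval of length $\ell$. If $\ell\le1/(2\gamma)$, or if $\ell\le1/\gamma$ and $|\hat\mu|=|\hat\nu|$ on $\R$, then $\mu\sim\nu$.
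\end{lemma}

\begin{proof}
Choose $\xi_0\in\R$ such that $\hat\mu$ has no zero on $\xi_0+\gamma\Z$, and let $z_j$ be the value of $\hat\nu/\hat\mu$ at $\xi_0+j\gamma$. Then $z_j\overline{z_{j-1}}=1$. Hence $z_j=z_{j-2}$, and in the second case $z_j=z_{j-1}$. The uniqueness of Fourier series gives $\nu=z_0\mu$, and then $|z_0|=1$.
\end{proof}

We say that a signal $f$ \emph{vanishes at infinity} if $|f|([x,x+1])\to0$ as $|x|\to\infty$. This holds for all $f\in L^p(\R)$ with $1\le p<\infty$.

\begin{lemma}\label{lem:decay}
If $f$ vanishes at infinity, $0\ne\kappa\in\cM$ and $\kappa*f=0$ on $\R$, then $f=0$.
\end{lemma}

\begin{proof}
The measure $f$ is tempered, and $\hat f$ is supported in the discrete set of real zeros of $\hat\kappa$. Let $\hat\psi\in C_c^\infty(\R)$. Then $\hat\psi\hat f$ has finite support, so $\psi*f$ is a finite sum of polynomials times exponentials $e^{2\pi i\xi x}$ with $\xi\in\R$. Since $\psi*f$ tends to zero at infinity, it is zero. As $\psi$ is arbitrary, $f=0$.
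\end{proof}

\subsection{Uniqueness Theorems for Trigonometric Windows}

\begin{definition}
A \emph{trigonometric window with $n$ terms} is a function
\begin{equation}\label{eq:window}
\phi=P\chi_{[-B,B)},\qquad P(x)=\sum_{k=1}^n c_ke^{2\pi i\beta_kx},
\end{equation}
where $c_k\in\mathbb C\setminus\{0\}$ and $\beta_1<\dots<\beta_n$ are real. We put $W=\beta_n-\beta_1$.

As in \cite{CLSZ1}, a signal $f$ is \emph{$L$-nonseparable} if it vanishes on no open interval of length $L$. A \emph{gap} of $f$ is a bounded component of $\R\setminus\supp f$.
\end{definition}

Some of the results use the condition
\begin{equation}\label{eq:freq}
\beta_{k+1}-\beta_k\le\frac1{2B}\quad\text{for some }k.
\end{equation}
It holds for the sine window $\cos(\pi x/(2B))$ and for all cosine sums $\sum_{j=0}^J\alpha_j\cos(\pi jx/B)$ with $\alpha_0\alpha_1\ne0$, among them the Hann, Hamming and Blackman windows.

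Let $\phi$ be a trigonometric window with $n\ge2$ terms. We choose parameters
\begin{equation}\label{eq:param}
0<\delta\le\min\Big\{\frac B4,\frac1W\Big\},\qquad a=(60n^2)^{-4n-3}\,\delta,\qquad 0<b\le\frac1{4B},
\end{equation}
and any set of window positions
\begin{equation}\label{eq:times}
T=\{t_j\}_{j\in\Z},\qquad 0<t_{j+1}-t_j\le a,\qquad \lim_{j\to\pm\infty}t_j=\pm\infty .
\end{equation}
For instance, $T$ may be $a'\Z$ with $a'\le a$, or a finite union of translates of it. In the next three theorems, $\phi,\delta,a,b,T$ are as just described and the signals $f,g$ satisfy
\begin{equation}\label{eq:data}
|\mathcal V_\phi f(t,\omega)|=|\mathcal V_\phi g(t,\omega)|,\qquad (t,\omega)\in T\times b\Z .
\end{equation}

\begin{theorem}\label{thm:A}
Assume \eqref{eq:freq} and let $1\le p<\infty$. If $f\in L^p(\R)$ is $(2B-\delta)$-nonseparable and $g\in L^1_{\rm loc}(\R)$, then $f\sim g$.
\end{theorem}

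\begin{theorem}\label{thm:B}
If the signal $f$ is $2a$-nonseparable and vanishes at infinity, then $f\sim g$. Condition \eqref{eq:freq} is not required.
\end{theorem}

\begin{theorem}\label{thm:C}
Assume \eqref{eq:freq}. Let $f,g\in L^1_{\rm loc}(\R)$ with $f\ne0$, and suppose that every gap of $f$ is shorter than $2B-\delta$. Put $x_-=\inf\supp f\ge-\infty$ and $x_+=\sup\supp f\le\infty$. If $f\not\sim g$, then $x_+-x_-\ge2B-\delta$, and there is a nonzero $\kappa\in\cM_\delta$ such that
\[
\kappa*f=0\quad\text{on }(x_-+\delta,\ x_+-\delta).
\]
\end{theorem}

The proofs occupy Sections 3--5. We record two consequences first.

\begin{corollary}\label{cor:dich}
Let $\phi$ be a trigonometric window with $n\ge1$ terms and let $1\le p<\infty$. There exist $L,a',b>0$ such that the values of $|\mathcal V_\phi f|$ on $a'\Z\times b\Z$ determine every $L$-nonseparable $f\in L^p(\R)$ up to a global phase if and only if $n\ge2$.
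\end{corollary}

\begin{proof}
For $n\ge2$, apply Theorem~\ref{thm:B}. For $n=1$, the spectrogram is that of the rectangular window up to a constant and a frequency shift. By \cite[Theorem 2.6]{CLSZ2}, for all $a',L>0$ there are then $L$-nonseparable $f\not\sim g$ in $L^p(\R)$ whose spectrograms agree on $a'\Z\times\R$.
\end{proof}

\begin{corollary}\label{cor:dig}
For every $J\ge1$ there is $c>0$ with the following property. Let $M,H,K$ be positive integers with $H\le cM$ and $K\ge2M$. Let $w_l=\sum_{j=0}^J\alpha_j\cos(2\pi jl/M)$, where the $\alpha_j$ are real and $\alpha_J\ne0$. Suppose that a complex sequence $(x_l)_{l\in\Z}$ tends to zero at $\pm\infty$ and has no run of $cM$ or more zeros. Then it is determined among all sequences, up to a global phase, by
\[
\Big|\sum_{l=0}^{M-1}x_{mH+l}\,w_l\,e^{-2\pi ikl/K}\Big|,\qquad m\in\Z,\quad 0\le k<K.
\]
\end{corollary}

\begin{proof}
Take $B=M/2$, $P(x)=\sum_j\alpha_j\cos(2\pi j(x+B)/M)$, $T=H\Z+B$ and $b=1/K$. Then $2\le n\le2J+1$ and $W=2J/M$. If $c=(60(2J+1)^2)^{-8J-7}/(8J)$, there is a $\delta$ as in \eqref{eq:param} for which $a=cM$. Since $a\ge H\ge1$, an open interval of length $2a$ contains at least $a$ integers. Thus Theorem~\ref{thm:B} applies to the measure with mass $x_l$ at $l$.
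\end{proof}

\section{Convolution Relations at the Window Edges}

From now on we assume $n\ge2$ and \eqref{eq:param}--\eqref{eq:data}. After a dilation we may take $B=1$. The hypotheses are preserved when $f$, $g$ and $T$ are translated together. In this section and the next, we only use window positions near $0$.

\subsection{Dependence on the Window Position}
Let
\[
\Gamma=\{\beta_k-\beta_l:1\le k,l\le n\},\qquad N=\#\Gamma\le n^2,\qquad \eta=Na,\qquad \eps=\delta/32 .
\]
By \eqref{eq:param},
\begin{equation}\label{eq:scales}
(60n^2)^{4n+1}\eta\le\eps\le\frac1{128},\qquad \eps W\le\frac1{32}.
\end{equation}
A half-open interval of length $\eta$ contains at least $N$ points of $T$, and an open interval of length $j\eta$ contains at least $jN-1$. We write $I_r=(-1+r,1-r)$.

Put $e_k(t)=e^{2\pi i\beta_kt}$. For any signal $w$, define
\[
w_k=\overline{c_k}\,M_{-\beta_k}w,\qquad w^t=\overline{P(\cdot-t)}\,w=\sum_{k=1}^ne_k(t)w_k .
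\]
The windowed signals are
\[
u_t=\chi_{[t-1,t+1)}f^t,\qquad v_t=\chi_{[t-1,t+1)}g^t .
\]
The measure $u_t*\tilde u_t$ is concentrated on $(-2,2)$ and has Fourier transform $|\mathcal V_\phi f(t,\cdot)|^2$. Since $b\le1/4$, \eqref{eq:data} implies
\begin{equation}\label{eq:auto}
u_t*\tilde u_t=v_t*\tilde v_t,\qquad t\in T .
\end{equation}

Let $\cE$ be the $N$-dimensional span of the functions $t\mapsto e^{2\pi i\gamma t}$, $\gamma\in\Gamma$. It is closed under conjugation. An \emph{$\cE$-polynomial} is a function $t\mapsto\sum_{\gamma\in\Gamma}e^{2\pi i\gamma t}\mu_\gamma$ with $\mu_\gamma\in\cM$. We need the classical Chebyshev property of $\cE$; see \cite{KS} for the general theory.

\begin{lemma}\label{lem:cheb}
A nonzero element of $\cE$ has at most $N-1$ zeros in any interval of length $\eps$.
\end{lemma}

\begin{proof}
Write $N=2d+1$, and suppose that $h\in\cE$ has $N$ zeros in such an interval, with midpoint $\tau$. We may assume that $h$ is real. For $0<\gamma\le W$, the function $y=\cos2\pi\gamma(t-\tau)$ is positive there, and
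\[
L_\gamma h:=h''+4\pi^2\gamma^2h=y^{-1}\big(y^2(h/y)'\big)' .
\]
By Rolle's theorem, $L_\gamma$ lowers the number of zeros by at most two. Fix a positive $\gamma_0\in\Gamma$ and apply to $h'$ the operators $L_\gamma$ for the other $d-1$ positive $\gamma\in\Gamma$. The result is a sinusoid of frequency $\gamma_0$ with two zeros less than half a period apart, so it vanishes. Hence $h$ has no component of frequency $\pm\gamma_0$. Thus $h$ is constant, and so $h=0$.
\end{proof}

Therefore interpolation from $\cE$ at any $N$ points of such an interval is uniquely solvable. The bound on the number of zeros also holds for nonzero $\cE$-polynomials. Multiplying by $\overline{e_1}$, we see that it holds for nonzero combinations of $e_1,\dots,e_n$ with scalar or measure coefficients, such as $t\mapsto\overline{P(x-t)}$. In particular, if $t$ ranges over an interval of length $\eps$, then
\begin{equation}\label{eq:see}
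x\in\supp w\ \Longrightarrow\ x\in\supp w^t\ \text{ for all but at most $N-1$ values of $t$.}
\end{equation}

\subsection{Separation of the Two Edges}
For vectors of measures we write $\mathbf a\cdot\mathbf x=\sum_ia_i*x_i$, and $\mathbf a\perp\Pi$ means that $\mathbf a\cdot\mathbf x=0$ for all $\mathbf x\in\Pi$. Let
\[
\mathbf F=(f_1,\dots,f_n,g_1,\dots,g_n).
\]
For $(p,q)=(p_1,\dots,p_n,q_1,\dots,q_n)\in\cM^{2n}$, set
\[
p(t)=\sum_{k=1}^ne_k(t)p_k,\qquad q(t)=\sum_{k=1}^ne_k(t)q_k,
\]
and denote their conjugate reflections by $\tilde p(t)$ and $\tilde q(t)$.

The following proposition is the main step. Its first two parts say that the vectors in $\Pi$ are short models of $\mathbf F$, in the sense that they obey the same convolution relations. The third part says that each model links $u_t$ with $v_t$ exactly near both edges of the window.

\begin{proposition}\label{prop:edge}
There exist numbers $s\ge8\eta$ and $R=15ns\le\eps$, a nonzero $\kappa\in\cM_s$, and a complex linear space $\Pi\subset\cM_s^{2n}$ with the following properties.
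\begin{enumerate}
\item[(P1)] If $\mathbf a\in\cM_R^{2n}$ and $\mathbf a\cdot\mathbf F=0$ on $I_R$, then $\mathbf a\perp\Pi$.
\item[(P2)] If $\mathbf a\in\cM_s^{2n}$ and $\mathbf a\perp\Pi$, then $\kappa*(\mathbf a\cdot\mathbf F)=0$ on $I_{2s}$.
\item[(P3)] For every $(p,q)\in\Pi$, the function
\begin{equation}\label{eq:Q}
t\mapsto Q_t:=\tilde p(t)*u_t-\tilde q(t)*v_t
\end{equation}
agrees on $T\cap(s,R]$ with an $\cE$-polynomial, and for these $t$,
\[
\supp Q_t\subset[-1+R-2s,\ 1+3s].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The proof has three steps.

(i) \emph{Choice of the scale.} For $r>0$, let
\[
\cR_r=\big\{(\mathbf a,\mathbf c)\in\cM_r^{2n}\times\cM_r^{2n}:\ \mathbf a\cdot\mathbf F+\mathbf c\cdot\tilde{\mathbf F}=0\text{ on }I_r\big\}.
\]
These sets increase with $r$. Let $\mathbb K$ be the field of fractions of $\cM$. The span of $\cR_r$ in $\mathbb K^{4n}$ has dimension between $0$ and $4n$. Hence two consecutive numbers among $(60n^2)^i\eta$, $0\le i\le4n+1$, give the same span $\mathcal S$. Call them $r$ and $R=60n^2r$, and set $s=4nr$. Then $s\ge8\eta$, and $R=15ns\le\eps$ by \eqref{eq:scales}.

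Choose a basis $\mathbf z_1,\dots,\mathbf z_d\in\cR_r$ of $\mathcal S$. Let $\kappa\in\cM_{dr}\subset\cM_s$ be a nonzero $d\times d$ minor of the matrix with these rows, or the unit mass at $0$ if $d=0$. Let $\mathcal N$ be the space of all vectors in $\cM_s^{4n}$ that annihilate $\mathcal S$. By Cramer's rule, the annihilator of $\mathcal S$ in $\mathbb K^{4n}$ has a basis whose nonzero entries are $d\times d$ minors up to sign. So it is spanned by $\mathcal N$, and a vector annihilating $\mathcal N$ belongs to $\mathcal S$. Define
\[
\Pi=\{\mathbf x\in\cM_s^{2n}:(\mathbf x,\mathbf y)\in\mathcal N\text{ for some }\mathbf y\}.
\]

Under the hypothesis of (P1), we have $(\mathbf a,0)\in\cR_R\subset\mathcal S$, so $\mathbf a\perp\Pi$. Under the hypothesis of (P2), we have $(\mathbf a,0)\in\mathcal S$. Cramer's rule then gives $\kappa*(\mathbf a,0)=\sum_i\kappa_i*\mathbf z_i$ with $\kappa_i\in\cM_{s+(d-1)r}$. Hence $\kappa*(\mathbf a\cdot\mathbf F)=0$ on $I_{s+dr}\supset I_{2s}$.

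Since $I_r$ is symmetric, $\cR_r$ is invariant under $(\mathbf a,\mathbf c)\mapsto(\tilde{\mathbf c},\tilde{\mathbf a})$. Consequently,
\begin{equation}\label{eq:sym}
(\mathbf x,\mathbf y)\in\mathcal N\ \Longrightarrow\ (\tilde{\mathbf y},\tilde{\mathbf x})\in\mathcal N .
\end{equation}

(ii) \emph{A linear relation from the data.} Take consecutive points $t_j,\dots,t_{j+N}$ of $T\cap(s,R]$. The interval $J=[t_j,t_{j+N}]$ has length at most $\eta$. By Lemma~\ref{lem:cheb}, there are real numbers $\alpha_i$ such that the functional
\[
\Delta h=h(t_{j+N})-\sum_{i=0}^{N-1}\alpha_ih(t_{j+i})
\]
vanishes on $\cE$, and hence on all $\cE$-polynomials.

For $t\in J$, write $u_t=u_t^-+u_t^0+u_t^+$, where the three terms are the restrictions of $f^t$ to
\[
[t-1,\,t_{j+N}-1),\qquad[t_{j+N}-1,\,t_j+1),\qquad[t_j+1,\,t+1),
\]
respectively. Decompose $v_t$ in the same way. Among the nine terms of $u_t*\tilde u_t$, only $u_t^0*\tilde u_t^0$, $u_t^0*\tilde u_t^-$ and $\tilde u_t^0*u_t^+$ can be nonzero on $(\eta,2-\eta)$. In the last two, replacing $u_t^0$ by $f^t$ changes nothing on this interval. Thus
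\begin{equation}\label{eq:split}
u_t*\tilde u_t=u_t^0*\tilde u_t^0+\sum_{k=1}^ne_k(t)\,\tilde u_t^-*f_k+\sum_{k=1}^n\overline{e_k(t)}\,u_t^+*\widetilde{f_k}\quad\text{on }(\eta,2-\eta).
\end{equation}
The middle interval does not depend on $t$, so $u_t^0*\tilde u_t^0$ is an $\cE$-polynomial. Define $\mathbf A,\mathbf C\in\cM^{2n}$ by
\begin{align*}
A_k&=\Delta\big(e_k(t)\tilde u_t^-\big),& A_{n+k}&=-\Delta\big(e_k(t)\tilde v_t^-\big),\\
C_k&=\Delta\big(\overline{e_k(t)}u_t^+\big),& C_{n+k}&=-\Delta\big(\overline{e_k(t)}v_t^+\big),\qquad 1\le k\le n.
\end{align*}
Applying $\Delta$ to \eqref{eq:auto} and using \eqref{eq:split} for both signals, we obtain
\[
\mathbf A\cdot\mathbf F+\mathbf C\cdot\tilde{\mathbf F}=0\quad\text{on }(\eta,2-\eta).
\]
The entries of $\mathbf A$ are supported in $1-J$, and those of $\mathbf C$ in $1+J$. Hence the translate of $(\mathbf A,\mathbf C)$ by $-1$ belongs to $\cR_R\subset\mathcal S$.

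(iii) \emph{Separation.} Let $(\mathbf x,\mathbf y)\in\mathcal N$ with $\mathbf x=(p,q)$. By (ii), $\mathbf A\cdot\mathbf x+\mathbf C\cdot\mathbf y=0$. Since $J\subset(s,R]$, the first term is supported in $(-\infty,1)$ and the second in $(1,\infty)$. Therefore both vanish. By \eqref{eq:sym}, the same argument gives $\mathbf C\cdot\tilde{\mathbf x}=0$.

The weights of $\Delta$ are real. So the conjugate reflection of $\mathbf A\cdot\mathbf x=0$ and the identity $\mathbf C\cdot\tilde{\mathbf x}=0$ read
\[
\Delta\big(\tilde p(t)*u_t^--\tilde q(t)*v_t^-\big)=0,\qquad
\Delta\big(\tilde p(t)*u_t^+-\tilde q(t)*v_t^+\big)=0 .
\]
Moreover, $\tilde p(t)*u_t^0-\tilde q(t)*v_t^0$ is an $\cE$-polynomial. Adding the three parts, we get $\Delta Q=0$.

This holds for any $N+1$ consecutive points of $T\cap(s,R]$. By induction, $Q_t$ agrees on this set with the $\cE$-polynomial that interpolates it at the first $N$ points. By Lemma~\ref{lem:cheb}, each $Q_t$ is then a linear combination of the values at the first $N$ points, which lie in $(s,s+\eta]$. It is also a linear combination of the values at the last $N$ points, which lie in $(R-\eta,R]$. Since $\supp Q_\tau\subset[\tau-1-s,\tau+1+s]$ for every $\tau$, and $\eta\le s$, the support bound in (P3) follows.
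\end{proof}

\section{Uniqueness on a Fixed Time Interval}

We now show that the data determine $f$ on a full window, unless both edges lie in zero regions of the signals or $f$ has a very special form.

\begin{theorem}\label{thm:local}
At least one of the following holds.
\begin{enumerate}
\item[(A)] For some $m\in(0,\eps)$ and $\lambda\in\mathbb T$, we have $g=\lambda f$ on $(m-1,m+1)$.
\item[(B)] For some $m\in(0,\eps)$, both $f$ and $g$ vanish on the open $\eta$-neighborhoods of $m-1$ and of $m+1$.
\item[(C)] There are $z\in\R$ and a nonzero $\kappa'\in\cM_\eps$ such that $\kappa'*f$ vanishes on both of the (possibly empty) intervals
\[
I^-=I_{2\eps}\cap(-\infty,z-2\eps),\qquad I^+=I_{2\eps}\cap(z+2\eps,\infty),
\]
and $f$ vanishes on one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that (C) holds with $z=2$ whenever $\kappa'*f=0$ on $I_{2\eps}$ for some nonzero $\kappa'\in\cM_\eps$. Take $s,R,\kappa,\Pi$ from Proposition~\ref{prop:edge}, and put $m=R/2\ge15s$. An open interval of length $s$ contains at least $8N-1$ points of $T$. To each $(p,q)\in\Pi$ we attach the $\cE$-polynomial
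\[
D_t=p(t)*\tilde p(t)-q(t)*\tilde q(t)\in\cM_{2s}.
\]
Steps (i) and (ii) treat the case where all these polynomials vanish identically. Steps (iii) and (iv) treat the opposite case.

(i) Suppose that $D\equiv0$ for all $(p,q)\in\Pi$. By polarization, $p(t)*\tilde\rho(t)=q(t)*\tilde\theta(t)$ for all $(p,q),(\rho,\theta)\in\Pi$ and all real $t$. The frequency $W$ arises only as $\beta_n-\beta_1$. Hence
\begin{equation}\label{eq:top}
p_n*\tilde\rho_1=q_n*\tilde\theta_1,\qquad (p,q),(\rho,\theta)\in\Pi .
\end{equation}
If $\rho_1=0$ for all $(\rho,\theta)\in\Pi$, then (P2) gives $\kappa*f_1=0$ on $I_{2s}$, and (C) holds with $\kappa'=M_{\beta_1}\kappa$.

Otherwise, fix $(\rho,\theta)\in\Pi$ with $\rho_1\ne0$. Set $\mu=\kappa*\tilde\rho_1\ne0$ and $\nu=\kappa*\tilde\theta_1$, both in $\cM_{2s}$. By \eqref{eq:top} and (P2),
\begin{equation}\label{eq:munu}
\mu*f_n=\nu*g_n\quad\text{on }I_{2s}.
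\end{equation}
Modulating by $\gamma_k=\beta_n-\beta_k$, we get $(M_{\gamma_k}\mu)*f_k=(M_{\gamma_k}\nu)*g_k$ on $I_{2s}$. Now (P1) yields
\begin{equation}\label{eq:mod}
(M_{\gamma_k}\mu)*\rho_k=(M_{\gamma_k}\nu)*\theta_k,\qquad1\le k\le n.
\end{equation}
For $k=1$, take Fourier transforms and cancel $\hat\kappa(\xi-W)$. This gives
\[
\hat\rho_1(\xi)\overline{\hat\rho_1(\xi-W)}=\hat\theta_1(\xi)\overline{\hat\theta_1(\xi-W)},\qquad\xi\in\R.
\]
Since $2s<1/(2W)$, Lemma~\ref{lem:per} shows that $\theta_1=\lambda\rho_1$ for some $\lambda\in\mathbb T$. This is the step that fails for the rectangular window, where $W=0$. It follows that $\nu=\bar\lambda\mu$, and \eqref{eq:mod} gives $\theta_k=\lambda\rho_k$ for all $k$.

(ii) Let $w=f-\bar\lambda g$. By \eqref{eq:munu},
\begin{equation}\label{eq:w}
(M_{\beta_n}\mu)*w=0\quad\text{on }I_{2s}.
\end{equation}
Let $T'$ be the set of $t\in T\cap(m-s,m+s)$ with $\rho(t)\ne0$. It has at least $7N$ elements. The measure \eqref{eq:Q} attached to $(\rho,\theta)$ is $\tilde\rho(t)*(u_t-\bar\lambda v_t)$. Hence (P3) and Lemma~\ref{lem:T}(a) give
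\begin{equation}\label{eq:wsupp}
\supp(u_t-\bar\lambda v_t)\subset[-1+R-3s,\ 1+4s],\qquad t\in T'.
\end{equation}
Here $u_t-\bar\lambda v_t=\chi_{[t-1,t+1)}w^t$, and all these windows contain $U=(m-1+s,m+1-s)$. By \eqref{eq:see}, $w$ vanishes on $(m-1+s,-1+R-3s)$. This interval has length $m-4s>4s$. So \eqref{eq:w} and Lemma~\ref{lem:T}(c) show that $w=0$ on $I_{4s}$. The supports in \eqref{eq:wsupp} therefore lie in $[1-4s,1+4s]$.

If $w=0$ on $U$, then $w=0$ on $(-1+4s,m+1-s)$, and (A) holds with $m/2$ in place of $m$. Otherwise, \eqref{eq:see} shows that $u_t\ne\bar\lambda v_t$ for at least $N$ points $t\in T'$. For these points, Lemma~\ref{lem:T}(b) gives
\[
\sigma_-(u_t)\ge2(1-4s)-(t+1)\ge1-R .
\]
By \eqref{eq:see}, $f=0$ on $(m-1+s,1-R)\supset I_{2\eps}$, and (C) holds.

(iii) Now fix $(p,q)\in\Pi$ with $D\not\equiv0$, and assume that (B) fails. Then some $x_0\in\supp f\cup\supp g$ is at distance less than $s$ from $m-1$ or from $m+1$. In the first case consider the points of $T$ in $(m-2s,m-s)$, and in the second case those in $(m+s,m+2s)$. Let $T'$ now consist of those among them for which $P(x_0-t)\ne0$ and $D_t\ne0$. Then $\#T'\ge6N$, and for $t\in T'$,
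\begin{equation}\label{eq:x0}
x_0\in\supp u_t\cup\supp v_t,\qquad x_0\notin[-1+R-5s,\ 1+6s].
\end{equation}

Fix $t\in T'$. Let $(\rho,\theta)\in\Pi$ be arbitrary, and let $Q_t$ and $Q_t'$ be the measures \eqref{eq:Q} attached to $(p,q)$ and $(\rho,\theta)$. The measure $E=\tilde p(t)*\tilde\theta(t)-\tilde\rho(t)*\tilde q(t)\in\cM_{2s}$ satisfies
\[
E*u_t=\tilde\theta(t)*Q_t-\tilde q(t)*Q_t',\qquad
E*v_t=\tilde\rho(t)*Q_t-\tilde p(t)*Q_t' .
\]
By (P3), both are supported in $[-1+R-3s,1+4s]$. If $E\neq0$, Lemma~\ref{lem:T}(a) contradicts \eqref{eq:x0}. Hence $q(t)*\rho(t)=p(t)*\theta(t)$ for all $(\rho,\theta)\in\Pi$. In other words,
\[
\big(e_1(t)q(t),\dots,e_n(t)q(t),\ -e_1(t)p(t),\dots,-e_n(t)p(t)\big)\perp\Pi .
\]
By (P2), $\kappa*(q(t)*f^t-p(t)*g^t)=0$ on $I_{2s}$. It follows that
\[
G_t:=\kappa*\big(q(t)*u_t-p(t)*v_t\big)
\]
is supported in the union of the two intervals
\begin{equation}\label{eq:two}
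[t-1-2s,\ t-1+2s]\qquad\text{and}\qquad[1-2s,\ t+1+2s].
\end{equation}

For complex numbers with $|\zeta|=|\zeta'|$, we have $|z_2\zeta-z_1\zeta'|=|\bar z_1\zeta-\bar z_2\zeta'|$. Since $|\hat u_t|=|\hat v_t|$, the Fourier transforms of $G_t$ and $\kappa*Q_t$ have the same modulus. By Lemma~\ref{lem:T}(b) and (P3),
\[
\diam G_t=\diam(\kappa*Q_t)\le2-R+7s .
\]
The distance between the intervals \eqref{eq:two} is $2-t-4s>2-m-6s\ge2-R+7s$. Therefore $G_t$ is supported in only one of them. In particular,
\begin{equation}\label{eq:small}
\diam Q_t\le\diam G_t\le t+4s\le R,\qquad t\in T'.
\end{equation}

(iv) We claim that the union of the sets $\supp Q_t$, $t\in T'$, also has diameter at most $R$. Otherwise there are test functions $\psi_1,\psi_2$, with supports at distance greater than $R$, such that neither of the functions $t\mapsto\int\psi_i\,dQ_t$ vanishes identically on $T'$. By (P3) and Lemma~\ref{lem:cheb}, some $t\in T'$ is a zero of neither. This contradicts \eqref{eq:small}. So all these supports lie in one interval $[z-R/2,z+R/2]$.

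A direct computation gives
\[
\kappa*D_t*u_t=\kappa*p(t)*Q_t-\tilde q(t)*G_t .
\]
Hence, for every $t\in T'$, the measure $\kappa*D_t*u_t$ is supported in one of the sets
\begin{equation}\label{eq:sides}
(-\infty,-1+R]\cup[z-R,z+R],\qquad [z-R,z+R]\cup[1-R,\infty).
\end{equation}
The same set occurs for at least $N$ points $t$. Since $0\ne\kappa*D_t\in\cM_{3s}$, Proposition~\ref{prop:T} shows that these $u_t$ vanish on $I^+$ in the first case and on $I^-$ in the second. By \eqref{eq:see}, so does $f$.

Finally, $\kappa*D_t*f^t=\kappa*D_t*u_t$ on $I_R$ for $t\in T'$. By \eqref{eq:sides}, this measure vanishes on $I_R\setminus[z-R,z+R]$. No nonzero combination of $e_1,\dots,e_n$ vanishes on $T'$, so we can choose $\tau_1,\dots,\tau_n\in T'$ such that the matrix $(e_k(\tau_i))$ is invertible. Set
\[
\kappa''=\kappa*D_{\tau_1}*\dots*D_{\tau_n}\in\cM_{(2n+1)s}\subset\cM_R .
\]
Then $\kappa''\ne0$, and each $\kappa''*f^{\tau_i}$ vanishes on $I_{2R}\setminus[z-2R,z+2R]\supset I^-\cup I^+$. As $f_1$ is a linear combination of the $f^{\tau_i}$, the same is true of $\kappa''*f_1$. Thus (C) holds with $\kappa'=M_{\beta_1}\kappa''$.
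\end{proof}

In case (B) the truncation plays no role for a few consecutive positions. This is the only place where \eqref{eq:freq} enters.

\begin{lemma}\label{lem:B}
If \eqref{eq:freq} holds and $f,g\in L^1_{\rm loc}(\R)$, then {\rm(B)} implies {\rm(A)} with the same $m$.
\end{lemma}

\begin{proof}
Let $F$ and $G$ be the restrictions of $f$ and $g$ to $[m-1,m+1)$. For $|t-m|<\eta$ we have $u_t=F^t$ and $v_t=G^t$. By \eqref{eq:auto} and Lemma~\ref{lem:cheb}, the $\cE$-polynomial $F^t*\widetilde{F^t}-G^t*\widetilde{G^t}$ vanishes identically. Its coefficient at $\gamma\in\Gamma$ is the function
\[
\Big(\sum_{\beta_k-\beta_l=\gamma}\overline{c_k}c_l\,e^{-2\pi i\beta_lx}\Big)\big((M_{-\gamma}F)*\tilde F-(M_{-\gamma}G)*\tilde G\big)(x).
\]
The first factor is a nonzero trigonometric polynomial, so the second vanishes almost everywhere. Hence
\[
\hat F(\xi+\gamma)\overline{\hat F(\xi)}=\hat G(\xi+\gamma)\overline{\hat G(\xi)},\qquad\xi\in\R,\ \gamma\in\Gamma .
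\]
For $\gamma=0$ this says that $|\hat F|=|\hat G|$, so we may assume $F\ne0$. By \eqref{eq:freq} there is $\gamma\in\Gamma$ with $0<\gamma\le1/2$. Lemma~\ref{lem:per} now gives $F\sim G$.
\end{proof}

\section{Global Uniqueness and Examples}

\subsection{Propagation along the Line}
Uniqueness on a single window spreads to the whole line. The next lemma is a continuous counterpart of the sequential extrapolation of Nawab, Quatieri and Lim \cite{NQL}.

\begin{lemma}\label{lem:prop}
Suppose that every gap of $f$ is shorter than $2-\delta$, that $\supp f$ meets $I_{2\eps}$, and that {\rm(A)} holds. Then $f\sim g$.
\end{lemma}

\begin{proof}
We may take $\lambda=1$. Suppose that $\supp(f-g)$ meets $[m+1,\infty)$, and let $x_0$ be the first such point. There are at least $N$ points $t\in T$ with $x_0<t+1<x_0+2\eta$ and $P(x_0-t)\ne0$. For each of them, $u_t-v_t$ is nonzero and supported in $[x_0,t+1]$. By Lemma~\ref{lem:T}(b), $u_t\ne0$ and
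\[
\sigma_-(u_t)\ge2x_0-(t+1)>x_0-2\eta .
\]
By \eqref{eq:see}, $f$ vanishes on $(x_0-2+2\eta,x_0-2\eta)$. The point $\sigma_-(u_t)\in\supp f$ lies to the right of this interval. The points of $\supp f\cap I_{2\eps}$ are smaller than $x_0-2\eta$, so they lie to its left. Thus $f$ has a gap of length at least $2-4\eta>2-\delta$, a contradiction. The half-line $(-\infty,m-1]$ is treated symmetrically.
\end{proof}

\begin{proposition}\label{prop:global}
Suppose that $f\ne0$, $f\not\sim g$, and every gap of $f$ is shorter than $2-\delta$. Assume either that $f$ is $2a$-nonseparable, or that \eqref{eq:freq} holds and $f,g\in L^1_{\rm loc}(\R)$. Let $x_-=\inf\supp f$ and $x_+=\sup\supp f$. Then there is a nonzero $\kappa\in\cM_\eps$ with $\kappa*f=0$ on $(x_-+9\eps,x_+-9\eps)$.
\end{proposition}

\begin{proof}
Call $y\in\R$ \emph{regular} if some nonzero $\kappa\in\cM_\eps$ satisfies $\kappa*f=0$ on $(y-5\eps,y+5\eps)$.

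(i) We show that all points of $(x_-+9\eps,x_+-9\eps)$ are regular. Let $y$ be a point that is not regular. Then $\supp f$ meets $(y-5\eps,y+5\eps)$. Apply Theorem~\ref{thm:local} twice, translated so that the role of $I_{2\eps}$ is played by
\[
K_1=(y-18\eps,\ y+2-22\eps)\qquad\text{and by}\qquad K_2=(y-2+22\eps,\ y+18\eps).
\]
Case (A) is excluded by Lemma~\ref{lem:prop}. Case (B) is impossible if $f$ is $2a$-nonseparable, and under the other assumption it implies (A) by Lemma~\ref{lem:B}. So (C) holds both times. Since $y$ is not regular, the interval $[z-2\eps,z+2\eps]$ in (C) meets $(y-5\eps,y+5\eps)$. It is therefore contained in $(y-9\eps,y+9\eps)$.

From $K_1$ we learn that $f$ vanishes on $(y+9\eps,y+2-22\eps)$ or on $(y-18\eps,y-9\eps)$. The first of these intervals is too long to lie in a gap, because $\delta=32\eps$. So in the first case $x_+\le y+9\eps$. In the second case, $K_2$ provides a nonzero $\kappa'\in\cM_\eps$ with $\kappa'*f=0$ on $(y-2+22\eps,y-9\eps)$. By Lemma~\ref{lem:T}(c), $f$ vanishes on $(y-2+23\eps,y-9\eps)$. This interval has length $2-\delta$, so $x_-\ge y-9\eps$. In both cases $y\notin(x_-+9\eps,x_+-9\eps)$.

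(ii) We show that one kernel serves for all these points. Let $0\ne\kappa\in\cM_\eps$, and suppose that $w=\kappa*f$ vanishes on $(y-3\eps,y+3\eps)$. Let $y'$ be regular, with kernel $\kappa'$, and $|y'-y|\le\eps$. Then $\kappa'*w=\kappa*(\kappa'*f)=0$ on $(y'-4\eps,y'+4\eps)$. By Lemma~\ref{lem:T}(c), $w=0$ on $(y'-3\eps,y'+3\eps)$. Starting with the kernel of any point of $(x_-+9\eps,x_+-9\eps)$ and iterating, we cover the whole interval.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:A} and \ref{thm:B}]
In both theorems $f\ne0$, $x_\pm=\pm\infty$, all gaps of $f$ are shorter than $2-\delta$, and $f$ vanishes at infinity. If $f\not\sim g$, Proposition~\ref{prop:global} gives a nonzero $\kappa\in\cM$ with $\kappa*f=0$ on $\R$. This contradicts Lemma~\ref{lem:decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
The convolution equation follows from Proposition~\ref{prop:global}, since $9\eps<\delta$. Suppose that $x_+-x_-<2-\delta$. If $t\in T$ and $[t-1,t+1)$ misses $[x_-,x_+]$, then $u_t=0$. Hence $v_t=0$, and $g=0$ almost everywhere on this window. It follows that $\supp g\subset[x_--a,x_++a]$. Translate so that the midpoint of this interval is $m=\eps/2$. Then $f$ and $g$ are supported in $[m-1+\eta,m+1-\eta]$, and (B) holds. Lemma~\ref{lem:B} gives $f\sim g$, a contradiction.
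\end{proof}

\subsection{Examples}
We return to general $B$. The gap length $2B-\delta$ in Theorem~\ref{thm:A} cannot be replaced by any number larger than $2B$, because the phases on the two sides of a gap of length $2B$ can be chosen independently \cite[Remark 3.5]{CLSZ1}. The next example shows that the restriction $p<\infty$ and the exceptional case in Theorem~\ref{thm:C} cannot be removed either.

\begin{example}\label{ex:GL}
Let $T=a'\Z$ for any $a'>0$, and let $h(x)=1+ie^{2\pi ix/a'}$. Then $\tilde h(x)=1-ie^{2\pi ix/a'}$, so $h\not\sim\tilde h$.

Suppose first that $P$ is real and even, and take $f=h$ and $g=\tilde h$, as in \cite[Example 4.2]{CLSZ1}. Then $v_t(x)=\overline{u_t(2t-x)}$ almost everywhere for $t\in T$, so \eqref{eq:data} holds. These signals are bounded and $L$-nonseparable for every $L>0$.

Next, following Grohs and Liehr \cite{GL1}, take $f(x)=h(x)\phi(-x)$ and $g(x)=\tilde h(x)\phi(-x)$ for an arbitrary trigonometric window. Then $v_t(x)=\overline{u_t(t-x)}$ for $t\in T$, so \eqref{eq:data} holds again. Here $x_+-x_-=2B$. On $(-B,B)$ the function $f$ is a trigonometric polynomial, which is annihilated by a finite difference of arbitrarily small step, as Theorem~\ref{thm:C} predicts.
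\end{example}

On the other hand, one interior break rules out the exceptional case.

\begin{example}
Let $\phi$, the sampling set and $f$ be as in Theorem~\ref{thm:C}. Suppose that $f$ equals one nonzero exponential polynomial on $(\tau-3\delta,\tau)$ and a different nonzero one on $(\tau,\tau+3\delta)$. The compactly supported test signal of \cite[Section 5.3]{CLSZ2} is of this form. Let $\mathcal D$ be a nonzero differential operator with constant coefficients that annihilates both pieces. On $(\tau-3\delta,\tau+3\delta)$, the distribution $\nu=\mathcal Df$ is supported at $\tau$, and it is nonzero because $f$ is not analytic there.

If $\kappa$ were as in Theorem~\ref{thm:C}, then $\kappa*\nu=\mathcal D(\kappa*f)$ would vanish on $(\tau-2\delta,\tau+2\delta)$, which contains its support. This would give $\hat\kappa\hat\nu=0$, which is impossible. Hence $f$ is determined up to a global phase, among all locally integrable functions, by the samples of a single spectrogram on $T\times b\Z$.
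\end{example}

\end{document}
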